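# Multitask Learning with Exponentially Many Experts: Trading Time and Tasks for Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster faces $K$ online prediction tasks over $T$ rounds and competes with the best pool of $m$ experts. We ask how its regret depends on its running time when the experts are too numerous to list. Our experts are linear functions of squared norm at most $B$ with predictions in $[-1,1]$, a class that includes all $2^B$ Boolean functions on $B$ points. For convex Lipschitz losses and arbitrarily interleaved tasks, we give a family of deterministic forecasters whose running times range from polynomial to exponential.

Suppose that $K=B^\alpha$, that $m\le B^\beta$ with $0<\beta<\alpha-1$, and that $T$ is polynomial in $B$. For $0<\lambda<1$, time $\exp(O(B^\lambda))$ then suffices for regret
$$O\Big(\sqrt{s\,TK\,m^{1/s}}\Big),\qquad s=\Big\lceil\frac{\alpha-1}{1-\lambda}\Big\rceil,$$
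provided that the fraction is not an integer. For $T\ge Km^{1/s}$ we prove a conditional lower bound that matches up to a factor $O(\sqrt s)$. For large constant $m$, it assumes subexponential hardness of refuting random constraint satisfaction problems. When $m$ is a small power of $B$, it assumes the low-degree prediction for one explicit testing problem.

## 1 Introduction

In prediction with expert advice, a *forecaster* predicts a sequence of outcomes and tries to do nearly as well as the best member of a class of *experts* [1]. Abernethy, Bartlett and Rakhlin [2] introduced a version with several tasks. Every round belongs to one of $K$ tasks, and the tasks are related in the sense that a pool of $m$ experts contains a good one for each of them. Their ideal forecaster puts a weight on every assignment of tasks to such a pool. It pays once to identify the pool, and then only $\log m$ for each task. They showed that its exact predictions are hard to compute, and asked how far its guarantee can be matched efficiently.

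For $N$ listed experts this is understood. Building on Bousquet and Warmuth [3], Koolen, Adamskiy and Warmuth [4] obtain essentially the ideal guarantee in time $O(N)$ per round. Many classes, however, are exponentially large and still easy to learn on a single task. Consider a service with $B$ items and $K$ users, where each user is a task and each of the $2^B$ possible lists of likes and dislikes is an expert. If $m$ lists describe all the users well, how much computation does it take to profit from this?

Herbster, Pasteris and Tse [5] study such classes in a kernel setting. They pay $\log m$ per task in exponential time, and $m$ per task, up to logarithms, in polynomial time. For noise-free Boolean tables, Goldman and Warmuth [6] make $O(mB+K\sqrt{B\log m})$ mistakes in polynomial time. For exp-concave losses with unannounced switches, Assos, Brahmbhatt and Hazan [7] give a conditional separation between efficient and unrestricted learners. In regression with independent samples and moment assumptions, higher moments are known to reduce the data needed per task to a small power of $m$ [8, 9]. None of these results describes the regret attainable between polynomial and exponential time.

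This paper describes that range. We construct a forecaster with a level $D$ that runs in time $T^{O(D)}$. At level one it gives the polynomial-time multitask rate of [5], and at level $B$ it gives the ideal rate up to logarithms. Under the hypotheses of Section 5, and for pools that are not too large, the intermediate levels are optimal.

For example, take $K=B^{3/2}$ tasks and time $\exp(O(B^\lambda))$. The best price per task has order $m$ for $\lambda<1/2$, order $m^{1/2}$ for $1/2<\lambda<3/4$, order $m^{1/3}$ for $3/4<\lambda<5/6$, and so on. No $\lambda<1$ reaches the ideal guarantee.

The use of tensor powers to exchange time for data comes from random constraint satisfaction and tensor PCA [10–12]. Our matrices are closest in spirit to those of Hastings [12]. The new ingredient is a truncation that lets the forecaster's own potential pay for the variance of these matrices. This makes the method work on adversarial sequences and on tasks of any length.

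Section 2 fixes the setting. Section 3 reduces the problem to prediction with matrices, and Section 4 gives the forecaster and its bound. Section 5 proves the lower bounds and states the resulting trade-off. The longer proofs are in Appendix A.

## 2 Formal Setting

On round $t=1,\dots,T$, the forecaster receives a task number $\kappa(t)\in[K]$ and an instance $x_t$ in a Hilbert space, with $\|x_t\|\le1$. It predicts $\hat p_t\in[-1,1]$, sees the outcome $y_t$, and suffers $\ell(\hat p_t,y_t)$. The loss is convex and 1-Lipschitz in its first argument.

Write $\tau(k)$ for the set of rounds of task $k$. Following [2], the problem is *sequential* if each $\tau(k)$ is an interval, and *shifting* in general. Our upper bounds hold for the shifting problem, and our lower bounds already hold for the sequential one.

### 2.1 The Comparator Class

Fix $B\ge1$. An *expert* is a vector $h$ such that
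$$\|h\|^2\le B\qquad\text{and}\qquad|\langle h,x_t\rangle|\le1\ \text{ for all }t.$$
It predicts $\langle h,x_t\rangle$. The regret against the best pool of $m$ experts is
$$R_T:=\sum_{t=1}^T\ell(\hat p_t,y_t)-\min_{h_1,\dots,h_m}\sum_{k=1}^K\min_{j\le m}\sum_{t\in\tau(k)}\ell(\langle h_j,x_t\rangle,y_t).$$
In the *table problem*, the instances are standard basis vectors of $\mathbb R^B$ and the pool is drawn from $\{\pm1\}^B$.

The forecaster knows $T,K,m,B$ and can compute inner products of instances. By orthogonalizing the instances as they arrive, we may assume $x_t\in\mathbb R^T$. Projecting an expert onto their span preserves its predictions and does not increase its norm, so we also take $h\in\mathbb R^T$.

### 2.2 The Price of a Task

A regret bound of order $\sqrt{TKP}$ has *price* $P$ per task. Running gradient descent separately on each task has price $B$. The ideal forecasters of [2, 5] have regret
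$$O\Big(\sqrt{T(K\ln m+mB)}\Big),\tag{1}$$
and hence price $\ln m+mB/K$. The second term is the cost of identifying the pool, shared among the tasks. It appears in our bounds as
$$J:=\frac{mB\ln(2T+3)}{K}.$$

## 3 A Reduction to Matrix Prediction

### 3.1 Two Standard Tools

The first tool removes both the loss function and the restriction on the range of predictions. It is a one-dimensional constraint reduction of the kind used by Cutkosky and Orabona [13].

Given a real score $z_t$, predict the point $\hat p_t$ of $[-1,1]$ nearest to it. After seeing $y_t$, let $-g\in[-1,1]$ be a subgradient of the loss at $\hat p_t$, and put
$$g_t:=\begin{cases}0&\text{if }g\,(z_t-\hat p_t)>0,\\ g&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 1.** *For every $f\in[-1,1]$, we have $\ell(\hat p_t,y_t)-\ell(f,y_t)\le g_t(f-z_t)$.*

*Proof.* The left side is at most $g(f-\hat p_t)$. In the first case of (2), $\hat p_t$ is the sign of $g$, so this quantity is nonpositive. In the second case it equals $g(f-z_t)+g(z_t-\hat p_t)\le g(f-z_t)$. □

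The second tool is matrix exponential weights [14] with a second-order correction, as in [15]. For a symmetric matrix $A$, let $\operatorname{clip}(A)$ be the matrix obtained by clipping its eigenvalues to $[-\frac12,\frac12]$.

**Lemma 2.** *Let $Y_1,\dots,Y_T$ be symmetric $d\times d$ matrices, let $g_t\in[-1,1]$, and let $\varepsilon>0$. Put*
$$\hat Y_t=\operatorname{clip}(\varepsilon Y_t),\qquad S_t=\sum_{i<t}\big(g_i\hat Y_i-g_i^2\hat Y_i^2\big),\qquad W_t=\frac{e^{S_t}}{\operatorname{tr}e^{S_t}}.$$
*Then every unit vector $\Phi$ satisfies*
$$\varepsilon\sum_tg_t\langle\Phi,Y_t\Phi\rangle\le\ln d+\sum_tg_t\operatorname{tr}(W_t\hat Y_t)+\frac32\varepsilon^2\sum_t\|Y_t\Phi\|^2 .$$

### 3.2 A Truncated Potential

Each task will keep a vector $\theta$ in the unit ball, a discounted sum of its terms $g_tx_t$. The number $r=\langle h,\theta\rangle$ measures how well expert $h$ has recently done on that task. We want to show that no expert has large $r$ on many tasks, unless the forecaster has profited from it.

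The potential $r^{2s}$, familiar from $p$-norm algorithms [16], would lead to the price $m^{1/s}$. For large $r$, however, its slope is too steep to control the last term of Lemma 2. We therefore use a potential that grows like $r^{2s}$ at first and like $r^2$ later.

Fix integers $1\le s\le D\le B$, put $\rho=D/B$, and define
$$Q(r):=\Pr\Big[\operatorname{Bin}\big(D-1,\min\{1,r^2/(2B)\}\big)\ge s-1\Big],$$
$$\Psi(r):=\rho\int_0^r wQ(w)\,dw,\qquad F(r):=r\Psi'(r)=\rho r^2Q(r).$$

**Lemma 3.** *These functions are even and have the following properties.*

*(a) On $r>0$, $Q(r)$ is nondecreasing and $Q(r)/r^{2s-2}$ is nonincreasing.*

*(b) $\Psi$ is convex, $\Psi'$ is Lipschitz, $\Psi''\le2s\rho Q$ almost everywhere, and $\Psi\ge F/(2s)$.*

*(c) With $\nu=\rho r^2/(2s)$, we have $F(r)\ge s\min\{\nu,\nu^s\}$. Also $F(\sqrt s)\le2s(e\rho/2)^s$.*

### 3.3 Experts as Tensor Powers

Let $V=\mathbb R^T\oplus\mathbb R^T\oplus\mathbb R^3$. We represent an expert $h$ by the unit vector $\Phi_h=\varphi_h^{\otimes D}$, where
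$$\varphi_h=\Big(\frac h{\sqrt{2B}},\ \frac h{\sqrt{2B}},\ 0,\ 0,\ \sqrt{1-\|h\|^2/B}\Big).$$
For $\theta$ and $x$ in the unit ball, define the orthonormal pair
$$u=\big(\theta,0,\sqrt{1-\|\theta\|^2},0,0\big),\qquad v=\big(0,x,0,\sqrt{1-\|x\|^2},0\big).$$

Complete this pair to an orthonormal basis of $V$, whose members we call *letters*. The words of length $D$ form an orthonormal basis of $V^{\otimes D}$. Define a linear map $Z$ on words as follows.

- A word with fewer than $s$ letters $u$ is sent to zero.
- Any other word is sent to the sum of all words obtained by changing one $u$ to $v$.

Set $Y(\theta,x):=Z+Z^{\top}$. This matrix is built without knowing $h$. Nevertheless, its quadratic form gives the derivative of the potential for every expert at once.

**Lemma 4.** *Suppose $\|h\|^2\le B$ and $|\langle h,x\rangle|\le1$. Put $r=\langle h,\theta\rangle$ and $Y=Y(\theta,x)$. Then*
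$$\langle\Phi_h,Y\Phi_h\rangle=\Psi'(r)\langle h,x\rangle,\qquad\|Y\Phi_h\|^2\le2F(r)+s\rho Q(r).$$

*Proof.* The squared coordinates of $\Phi_h$ define a random word with independent letters. Each letter is $u$ with probability $p=r^2/(2B)$, and $v$ with probability $p'=\langle h,x\rangle^2/(2B)$.

The map $Z$ changes a given position from $u$ to $v$ exactly when the other $D-1$ positions contain at least $s-1$ letters $u$. Summing over positions gives
$$\langle\Phi_h,Z\Phi_h\rangle=D\langle\varphi_h,u\rangle\langle\varphi_h,v\rangle Q(r)=\tfrac12\rho rQ(r)\langle h,x\rangle,$$
which proves the identity.

For the inequality, group the words into classes. A class fixes the identity and position of every letter other than $u$ and $v$, and fixes the numbers $i$ and $i'$ of letters $u$ and $v$. The vector $\Phi_h$ is constant on each class. If $i\ge s$, then $Z$ sends the sum of the class to $i'+1$ times the sum of the corresponding class with counts $(i-1,i'+1)$. This multiplies the squared norm by
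$$(i'+1)^2\binom{i+i'}{i-1}\Big/\binom{i+i'}{i}=i(i'+1).$$
Distinct classes have orthogonal images, and the same reasoning applies to $Z^\top$. If $X$ and $X'$ count the letters $u$ and $v$ in the random word, we obtain
$$\|Z\Phi_h\|^2=\mathbb E\big[X(X'+1)\mathbf 1_{X\ge s}\big],\qquad\|Z^\top\Phi_h\|^2=\mathbb E\big[X'(X+1)\mathbf 1_{X\ge s-1}\big].$$

Let $X^-\sim\operatorname{Bin}(D-1,p)$. Conditioning on one position shows that $\mathbb E[X\mathbf 1_{X\ge s}]=DpQ(r)=F(r)/2$. It also shows that $\mathbb E[X'w(X)]=Dp'\,\mathbb E\,w(X^-)$ for every function $w$.

Now $Dp'\le\rho/2$, the variable $X$ stochastically dominates $X^-$, and $(i+1)\mathbf 1_{i\ge s-1}\le s\mathbf 1_{i\ge s-1}+i\mathbf 1_{i\ge s}$. Therefore
$$\|Z\Phi_h\|^2\le\Big(1+\frac\rho2\Big)\frac{F(r)}2,\qquad\|Z^\top\Phi_h\|^2\le\frac\rho2\Big(sQ(r)+\frac{F(r)}2\Big).$$
Finally, $\|Y\Phi_h\|^2$ is at most twice the sum of these quantities, and $\rho\le1$. □

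## 4 The Level-$D$ Forecaster

Define
$$H:=\max\Big\{m^{1/s},\ J,\ (B/D)^{1-1/s}J^{1/s}\Big\}.$$
We state the algorithm for the main range of parameters,
$$s\le D\le\frac B{6m^{1/s}},\qquad T\ge sK.\tag{3}$$
The other cases are handled in the proof of Theorem 1.

**Algorithm 1** Level-$D$ Multitask Forecaster

1. Set $\gamma=K/T$, $\varepsilon=\sqrt\gamma/4$ and $a=\sqrt{12sH}$.
2. Initialize $S=0$, and $\theta^{(k)}=0$ for all $k\in[K]$.
3. For $t=1$ to $T$:
   - Receive $\kappa(t)$ and $x_t$, and put $\theta_t=\theta^{(\kappa(t))}$.
   - Put $\hat Y_t=\operatorname{clip}(\varepsilon Y(\theta_t,x_t))$ and $W_t=e^S/\operatorname{tr}e^S$.
   - Predict the point of $[-1,1]$ nearest to
   $$z_t=a\langle\theta_t,x_t\rangle+\frac{2sma}{\varepsilon F(a)}\operatorname{tr}(W_t\hat Y_t).$$
   - Receive $y_t$ and compute $g_t$ by (2).
   - Add $g_t\hat Y_t-g_t^2\hat Y_t^2$ to $S$.
   - Put $\gamma_t=\max\{\gamma,\|\theta_t+\varepsilon g_tx_t\|-1\}$.
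   - Replace $\theta^{(\kappa(t))}$ by $\theta_t^+=(\theta_t+\varepsilon g_tx_t)/(1+\gamma_t)$.

The last step keeps each task's vector in the unit ball. The matrix $S$ is shared by all tasks and carries information between them. It has order $(2T+3)^D$, so the algorithm takes $T^{O(D)}$ arithmetic operations. Exact spectral computations are unnecessary: by Lemma 1, an error of $1/T$ in each score adds at most one to the bound below.

**Theorem 1.** *For all integers $1\le s\le D$, there is a deterministic forecaster for the shifting multitask problem that runs in time $T^{O(D)}$ and satisfies, on every sequence,*
$$R_T\le150\sqrt{sTK\max\Big\{m^{1/s},\ J,\ (B/D)^{1-1/s}J^{1/s}\Big\}} .$$

The proof rests on the following inequality for a single expert. Write $\bar\theta^{(k)}$ for the final vector of task $k$, and put
$$\Lambda=D\ln(2T+3),\qquad U=\sum_tg_t\operatorname{tr}(W_t\hat Y_t).$$

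**Lemma 5.** *Assume (3). In Algorithm 1, every expert $h$ satisfies*
$$\sum_kF\big(\langle h,\bar\theta^{(k)}\rangle\big)+\sum_t\gamma_tF\big(\langle h,\theta_t^+\rangle\big)\le2s(\Lambda+U)+sKF(\sqrt s).$$

We add this inequality over the $m$ members of the pool. The forecaster therefore never has to search for the pool or for the assignment of tasks to it.

Two choices of parameters show the scope of the theorem. Both follow by substitution.

**Corollary 1.** *Suppose $s\ge2$ and $K\ge mB\ln(2T+3)$. Then $R_T\le150\sqrt{sTKm^{1/s}}$ at every level*
$$D\ge\max\Big\{s,\ B\Big(\frac{B\ln(2T+3)}K\Big)^{1/(s-1)}\Big\}.$$

Thus additional tasks lower the exponent of the time needed to reach a given price.

**Corollary 2.** *For $m\ge2$, $s=\lceil\ln m\rceil$ and $D=\max\{s,\lceil B\rceil\}$,*
$$R_T=O\Big(\sqrt{T\ln m\,\big(K+mB\ln(2T+3)\big)}\Big).$$

This is the ideal bound (1), up to logarithmic factors in the cost of identifying the pool.

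## 5 Hardness Results

We now show that a better forecaster would solve a testing problem that is believed to be hard. Deriving learning lower bounds from random constraint satisfaction goes back to Daniely, Linial and Shalev-Shwartz [17]. Testing by the learner's average gain over repeated runs is also used in [7].

Throughout this section we use the sequential table problem with outcomes $y\in\{\pm1\}$ and the absolute loss $|\hat p-y|=1-y\hat p$. Forecasters may be randomized. Their regret is the largest expected regret over fixed sequences.

### 5.1 From a Forecaster to a Test

Fix $s\ge1$ and $m\ge(8s+8)^s$. Let $b$ be the largest power of two with $2b^s\le m$, so that
$$2s+2\le m^{1/s}/4\le b\le m^{1/s}.$$
Let $\mathcal C\subseteq\{\pm1\}^b$ be the dual of the extended binary BCH code of designed distance $2s+2$. It has at most $2b^s$ words and is closed under negation. Any $2s+1$ coordinates of a uniformly random word of $\mathcal C$ are independent uniform signs [18].

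An *array* has $K$ rows and $b$ columns. Cell $(k,j)$ holds an index $i_{kj}\in[n]$ and a sign $\sigma_{kj}$. The array is *structured* if there is a $\zeta\in\{\pm1\}^{b\times n}$ such that
$$\big(\sigma_{kj}\,\zeta_{j,i_{kj}}\big)_{j\le b}\in\mathcal C\tag{4}$$
for at least half of the rows $k$. It has *random signs* if the signs are independent, uniform, and independent of the indices.

**Lemma 6.** *Let $B\ge bn$ and $T\ge Kb$. Suppose a forecaster has regret at most $\frac1{24}\sqrt{TKm^{1/s}}$. Then there is a test, using $T$ runs of the forecaster and polynomial additional time, that accepts each structured array and rejects an array with random signs. Both error probabilities are at most $576/(Kb)$.*

*Proof.* Identify $[b]\times[n]$ with a subset of the $B$ instances. Let $q$ be the largest odd integer not exceeding $T/(Kb)$. Then $q\ge T/(3Kb)$.

Row $k$ becomes task $k$. For each column $j$, present the instance $(j,i_{kj})$ for $q$ rounds. Draw the $q$ outcomes uniformly, conditional on their majority being $\sigma_{kj}$. Pad the last task with a fixed instance and independent uniform outcomes until there are $T$ rounds.

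Let $G=\sum_ty_t\hat p_t$ be the forecaster's gain. Let $\bar G$ be its average over $T$ independent repetitions on the same array. The test accepts if $\bar G\ge\sqrt{TKb}/24$.

With random signs, the outcomes of any one run are independent uniform signs given the instances. Hence $\mathbb EG^2\le T$, and by convexity $\mathbb E\bar G^2\le T$. The test accepts with probability at most $576/(Kb)$.

Now fix a structured array with witness $\zeta$. Use the pool $h_c(j,i)=c_j\zeta_{j,i}$ for $c\in\mathcal C$, with value $1$ on any remaining instances. It has at most $m$ members. The expected gain of $h_c$ on task $k$ is
$$\mathbb E|\Sigma_q|\cdot\sum_jc_j\zeta_{j,i_{kj}}\sigma_{kj},$$
where $\Sigma_q$ is a sum of $q$ independent uniform signs. Since $\mathbb E\Sigma_q^2=q$ and $\mathbb E\Sigma_q^4\le3q^2$, Hölder's inequality gives $\mathbb E|\Sigma_q|\ge\sqrt{q/3}$.

On a row satisfying (4), some $c$ makes the sum equal to $b$. On any other row, some $c$ makes it nonnegative, because $\mathcal C=-\mathcal C$. The pool therefore has expected gain at least $\frac12Kb\sqrt{q/3}\ge\sqrt{TKb}/6$.

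The regret is at most $\sqrt{TKb}/12$, so $\mathbb E\bar G\ge\sqrt{TKb}/12$. Since $|G|\le T$, the variance of $\bar G$ is at most $T$. Chebyshev's inequality completes the proof. □

### 5.2 Two Hypotheses

A random instance of a Boolean predicate consists of independent constraints. Each applies the predicate to a random tuple of the $n$ variables, with independent uniform negations. An algorithm *refutes* such instances if two conditions hold:

- It rejects a random instance with probability at least $3/4$.
- It accepts, with probability at least $3/4$, every instance in which half of the constraints can be satisfied.

**Hypothesis 1.** Fix $s\ge1$ and a predicate whose satisfying assignments support a $(2s+1)$-wise uniform distribution. Let $\alpha>1$ and $0<\lambda<1-(\alpha-1)/s$. No algorithm running in time $\exp(O(n^\lambda))$ refutes random instances with $\Theta(n^\alpha)$ constraints for all large $n$.

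Kothari, Mori, O'Donnell and Witmer [19] prove that the sum-of-squares hierarchy needs degree $\tilde\Omega(n^{1-(\alpha-1)/s})$ even to certify that these instances are unsatisfiable. The hypothesis asserts the same exponent for general algorithms, in the spirit of [20].

Hypothesis 1 concerns a fixed predicate, and hence a fixed $m$. For growing pools we use two distributions on arrays, both with independent uniform indices.

- Under $\mathbb P_0$, the array has random signs.
- Under $\mathbb P_1$, first draw a uniform $\zeta$. Independently for each row $k$, with probability $2/3$ draw a uniform $c\in\mathcal C$ and set $\sigma_{kj}=c_j\zeta_{j,i_{kj}}$. Otherwise give the row uniform signs.

The *degree-$D$ advantage* is the supremum of $|\mathbb E_1f-\mathbb E_0f|$ over all $f$ with $\operatorname{Var}_0f\le1$ that have degree at most $D$ in the signs. These functions may depend arbitrarily on the indices. The following bound is unconditional.

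**Lemma 7.** *Suppose $K\ge n$ and $\xi:=16K(b/n)^{s+1}D^s<1$. Then the degree-$D$ advantage is at most $\sqrt{\xi/(1-\xi)}$.*

**Hypothesis 2.** Let $s$ be fixed, and let $b,n,K$ grow as fixed powers of $B$, up to constant factors. Suppose the degree-$B^{\lambda'}$ advantage tends to zero, and let $0<\lambda<\lambda'$. Then no algorithm running in time $\exp(O(B^\lambda))$ distinguishes $\mathbb P_1$ from $\mathbb P_0$ with error tending to zero.

This is the usual low-degree prediction [21]. General forms of that prediction have counterexamples [22], and we assume it only for this pair of distributions.

### 5.3 The Trade-off

From now on, $\alpha>1$, $\beta>0$ and $0<\lambda<1$ are fixed rationals, and $B\to\infty$. We take $K=\lceil B^\alpha\rceil$. The horizon $T$ is an efficiently computable, polynomially bounded function of $B$ with $T\ge Km^{1/s}$.

**Theorem 2.** *Let $s$ be an integer such that $\Delta:=s(1-\lambda)-(\alpha-1)>0$. Assume one of the following.*

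*(i) Hypothesis 1 holds, and $m\ge(8s+8)^s$ is constant.*

*(ii) Hypothesis 2 holds, and $m=\lceil B^\beta\rceil$ with $\beta<\Delta/4$.*

*Then every forecaster running in time $\exp(O(B^\lambda))$ has regret greater than $\frac1{24}\sqrt{TKm^{1/s}}$ for infinitely many $B$.*

*Proof.* Suppose not, so that Lemma 6 applies for all large $B$.

In case (i), $b$ is constant. Take $B=bn$, and use membership in $\mathcal C$ as the predicate. An instance with $K=\Theta(n^\alpha)$ constraints is an array, and a random instance has random signs. If an assignment satisfies half of the constraints, then using that assignment in every column shows that the array is structured. The test of Lemma 6 thus refutes random instances in time $\exp(O(n^\lambda))$. Since $\Delta>0$ means $\lambda<1-(\alpha-1)/s$, this contradicts Hypothesis 1.

In case (ii), $b=\Theta(B^{\beta/s})$. Take $n=\lfloor B/b\rfloor$, and choose $\lambda'>\lambda$ such that $4\beta<s(1-\lambda')-(\alpha-1)$. With $D=B^{\lambda'}$, the quantity in Lemma 7 is
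$$\xi=O\big(B^{\,\alpha-1-s(1-\lambda')+2\beta(s+1)/s}\big)\to0 .$$
An array drawn from $\mathbb P_1$ is structured with probability tending to one. Lemma 6 therefore contradicts Hypothesis 2. □

Combining the two bounds gives our main result.

**Theorem 3.** *Suppose $(\alpha-1)/(1-\lambda)$ is not an integer, and put*
$$s=\Big\lceil\frac{\alpha-1}{1-\lambda}\Big\rceil .$$
*Suppose $m\le\lceil B^\beta\rceil$ with $\beta<\alpha-1$. Then a deterministic forecaster running in time $\exp(O(B^\lambda))$ satisfies*
$$R_T\le150\sqrt s\cdot\sqrt{TKm^{1/s}}$$
*for all large $B$. Under condition (i) or (ii) of Theorem 2, no forecaster with this running time can replace $150\sqrt s$ by $1/24$, even for the sequential table problem.*

*Proof.* Apply Theorem 1 with $D=\lfloor B^\lambda/\ln B\rfloor$, so that $T^{O(D)}=\exp(O(B^\lambda))$. Since $\beta<\alpha-1$, we have $J\to0$. Since $(s-1)(1-\lambda)<\alpha-1$, we also have
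$$\frac{(B/D)^{s-1}J}{m}=O\big(B^{(s-1)(1-\lambda)-(\alpha-1)}\ln^sB\big)\to0 .$$
Hence $H=m^{1/s}$ for large $B$. The lower bound follows from Theorem 2, because $s(1-\lambda)>\alpha-1$. □

**Corollary 3.** *Fix $\lambda<1$, and consider forecasters that run in time $\exp(O(B^\lambda))$ on problems with polynomial horizon. Under Hypothesis 1, none attains (1) with a constant independent of $m$. Under Hypothesis 2, if $m=\lceil B^\beta\rceil$ with $\beta\le\alpha-1$, each exceeds (1) by a factor $B^{\Omega(1)}$ for infinitely many $B$.*

*Proof.* Take $T=Km$, and choose $s$ so large that $\Delta>4\beta$. In both cases (1) is $O(\sqrt{TK\ln m})$ for large $B$, whereas Theorem 2 gives the lower bound $\frac1{24}\sqrt{TKm^{1/s}}$. In the first case, take $m$ to be a sufficiently large constant. □

The table problem has $N=2^B$ experts, and the forecaster of [4] visits all of them on every round. Under either hypothesis, no forecaster running in time $\exp((\log N)^{1-\delta})$, for a fixed $\delta>0$, can keep its guarantee.

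## 6 Conclusion

Several questions remain open.

Theorem 1 holds for every pool size, but Theorem 3 shows it to be optimal only when $m$ is a large constant or a small power of $B$. For very large pools and noise-free tables, the bound of [6] can be better. What is the trade-off for all polynomial $m$, and is it the same for tables as for general kernels?

Our lower bounds are conditional. Can they be derived from the hardness of noisy parity constraints alone? It would also be interesting to extend the trade-off to tasks whose boundaries are hidden from the forecaster, as in [3, 5].

## References

1. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
2. J. Abernethy, P. Bartlett, and A. Rakhlin. Multitask learning with expert advice. Technical Report UCB/EECS-2007-20, 2007.
3. O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3:363–396, 2002.
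4. W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. In *NIPS*, 2012.
5. M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020.
6. S. A. Goldman and M. K. Warmuth. Learning binary relations using weighted majority voting. In *COLT*, 1993.
7. A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
8. W. Kong, R. Somani, S. Kakade, and S. Oh. Robust meta-learning for mixed linear regression with small batches. In *NeurIPS*, 2020.
9. I. Diakonikolas, D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802, 2025.
10. P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. In *STOC*, 2017.
11. A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. In *FOCS*, 2019.
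12. M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 4:237, 2020.
13. A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.
14. K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6:995–1018, 2005.
15. J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. In *ICML*, 2014.
16. A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.
17. A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.
18. F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
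19. P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.
20. B. Barak, G. Kindler, and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In *ITCS*, 2013.
21. D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
22. R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. In *FOCS*, 2025.
23. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

## A Proofs

*Proof (of Lemma 2).* For $|w|\le1/2$ we have $e^{w-w^2}\le1+w$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A$ and $A'$, then gives
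$$\operatorname{tr}e^{S_{t+1}}\le\operatorname{tr}\big(e^{S_t}(I+g_t\hat Y_t)\big)\le\operatorname{tr}(e^{S_t})\exp\big(g_t\operatorname{tr}(W_t\hat Y_t)\big).$$
Consequently,
$$\langle\Phi,S_{T+1}\Phi\rangle\le\ln\operatorname{tr}e^{S_{T+1}}\le\ln d+\sum_tg_t\operatorname{tr}(W_t\hat Y_t).$$
Clipping moves a real number $w$ by $(|w|-\frac12)_+\le w^2/2$, and does not increase its absolute value. Applying this to each eigenvalue yields
$$g_t\hat Y_t-g_t^2\hat Y_t^2\succeq\varepsilon g_tY_t-\tfrac32\varepsilon^2Y_t^2 .$$
Sum over $t$ and evaluate at $\Phi$. □

*Proof (of Lemma 3).* (a) Monotonicity of $Q$ is clear, and $Q\equiv1$ when $s=1$. Let $s\ge2$ and $p=r^2/(2B)\le1$. Then $Q$ is the distribution function, evaluated at $p$, of the $(s-1)$-th smallest of $D-1$ uniform variables. It is therefore a constant multiple of
$$\int_0^pw^{s-2}(1-w)^{D-s}\,dw=p^{s-1}\int_0^1w^{s-2}(1-pw)^{D-s}\,dw .$$
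The last integral is nonincreasing in $p$. For $p\ge1$ we have $Q=1$, so the claim holds throughout.

(b) The function $\Psi'(r)=\rho rQ(r)$ is nondecreasing, continuous and piecewise polynomial, and it is linear for large $|r|$. Part (a) gives $rQ'(r)\le(2s-2)Q(r)$, so $\Psi''\le(2s-1)\rho Q$. It also gives $Q(w)\ge(w/r)^{2s-2}Q(r)$ for $0<w\le r$. Integrating this yields $\Psi(r)\ge F(r)/(2s)$.

(c) For $p\le1$ we have $F(r)=2\,\mathbb E[X\mathbf 1_{X\ge s}]$, where $X\sim\operatorname{Bin}(D,p)$ has mean $s\nu$. A binomial variable with integer mean has that mean as a median [23]. Hence $F\ge s$ at $\nu=1$. By (a), $F/\nu$ is nondecreasing and $F/\nu^s$ is nonincreasing, which proves the lower bound.

For the upper bound, a union bound gives $Q\le\binom{D-1}{s-1}p^{s-1}$. Thus
$$F=2DpQ\le2s\binom Dsp^s\le2s(e\nu)^s.$$
At $r=\sqrt s$ we have $\nu=\rho/2$. □

*Proof (of Lemma 5).* Write $f_t=\langle h,x_t\rangle$, $r_t=\langle h,\theta_t\rangle$, $r_t^+=\langle h,\theta_t^+\rangle$ and $\bar r_k=\langle h,\bar\theta^{(k)}\rangle$. The update rule says that
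$$(1+\gamma_t)r_t^+=r_t+\varepsilon g_tf_t.\tag{5}$$
Apply $\Psi$ to both sides. Use convexity on the left, and Taylor's theorem with Lemma 3(b) on the right. Since $|g_tf_t|\le1$,
$$\Psi(r_t^+)+\gamma_tF(r_t^+)\le\Psi(r_t)+\varepsilon g_tf_t\Psi'(r_t)+\varepsilon^2s\rho\,Q(|r_t|+\varepsilon).$$

Sum over $t$. The values of $\Psi$ telescope within each task, whatever the interleaving. By Lemma 4, the linear terms are those bounded by Lemma 2, with $\Phi=\Phi_h$ and $\ln d=\Lambda$. Using the variance bound of Lemma 4, we get
$$\sum_k\Psi(\bar r_k)+\sum_t\gamma_tF(r_t^+)\le\Lambda+U+\varepsilon^2\sum_t\Big(3F(r_t)+\tfrac52s\rho\,Q(|r_t|+\varepsilon)\Big).\tag{6}$$

To bound the last term, put $w=\max\{|r_t|,\sqrt s\}$. Condition (3) implies $\varepsilon\sqrt s\le1/4$. By Lemma 3(a),
$$Q(|r_t|+\varepsilon)\le(1+\varepsilon/\sqrt s)^{2s-2}Q(w)\le e^{1/2}Q(w)\le2Q(w).$$
Moreover, $s\rho Q(w)\le F(w)\le F(r_t)+F(\sqrt s)$. Each summand on the right of (6) is therefore at most $8F(r_t)+5F(\sqrt s)$. Since $\varepsilon^2=\gamma/16$ and $\gamma T=K$, their total contribution is at most
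$$\frac\gamma2\sum_tF(r_t)+\frac K2F(\sqrt s).$$

Each $r_t$ is either zero or the value $r^+$ from the preceding round of the same task. Since every $\gamma_t$ is at least $\gamma$, it follows that $\gamma\sum_tF(r_t)\le\sum_t\gamma_tF(r_t^+)$. Hence
$$\sum_k\Psi(\bar r_k)+\frac12\sum_t\gamma_tF(r_t^+)\le\Lambda+U+\frac K2F(\sqrt s).$$
Multiply by $2s$ and use $2s\Psi\ge F$. □

*Proof (of Theorem 1).* First assume (3), and run Algorithm 1.

*The threshold $a$.* We claim that
$$F(a)\ge sm\Big(F(\sqrt s)+\frac{2\Lambda}K\Big).\tag{7}$$
Put $\nu=\rho a^2/(2s)=6\rho H$. Then $\nu\ge6\rho m^{1/s}$, and $6\rho m^{1/s}\le1$ by (3). Using $(12/e)^s\ge4s$ and Lemma 3(c),
$$\min\{\nu,\nu^s\}\ge(6\rho)^sm\ge4sm(e\rho/2)^s\ge2mF(\sqrt s).$$
The other two terms in the definition of $H$ give $\nu\ge6\rho J$ and $\nu^s\ge6\rho J$, where $\rho J=m\Lambda/K$. So $\min\{\nu,\nu^s\}$ is at least the average of $2mF(\sqrt s)$ and $6m\Lambda/K$. The lower bound in Lemma 3(c) now gives (7).

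*The total shrinkage.* On every round,
$$2(\gamma_t-\gamma)\le\|\theta_t+\varepsilon g_tx_t\|^2-\|\theta_t^+\|^2 .$$
Indeed, the right side is nonnegative, and if $\gamma_t>\gamma$ it equals $(1+\gamma_t)^2-1$. Expanding the square and telescoping within tasks gives
$$\sum_t\gamma_t\le K+\frac K{32}+\varepsilon\sum_tg_t\langle\theta_t,x_t\rangle.\tag{8}$$

*The regret.* Fix a pool and an assignment of its members to the tasks. Define $f_t$, $r_t^+$ and $\bar r_k$ as in the preceding proof, now using on each task the expert assigned to it. Summing (5) gives
$$\varepsilon\sum_tg_tf_t=\sum_k\bar r_k+\sum_t\gamma_tr_t^+ .$$
Because $F(r)/r^2$ is nondecreasing on $r>0$, every real $r$ satisfies $r\le a+aF(r)/F(a)$. Apply this to each term. Since $F\ge0$, its value at the assigned expert is at most its sum over the pool. Lemma 5, applied to each of the $m$ experts, yields
$$\varepsilon\sum_tg_tf_t\le a\Big(K+\sum_t\gamma_t\Big)+\frac{am}{F(a)}\Big(2s\Lambda+sKF(\sqrt s)\Big)+\frac{2sma}{F(a)}\,U .$$
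By (7), the middle term is at most $aK$. Substituting (8) and recalling the definition of $z_t$, we find
$$\varepsilon\sum_tg_tf_t\le\frac{97}{32}aK+\varepsilon\sum_tg_tz_t .$$
Lemma 1 therefore gives
$$R_T\le\frac{97}{32}\cdot\frac{aK}\varepsilon=\frac{97}8\,a\sqrt{TK}\le43\sqrt{sTKH}.$$

*The remaining cases.* If $T<sK$, any forecaster has $R_T\le2T\le2\sqrt{sTK}$.

If $B<6sm^{1/s}$, run gradient descent separately on each task, with step size $\eta=\sqrt{BK/T}$ and feedback (2). By Lemma 1 and the usual telescoping of squared distances,
$$R_T\le\frac{BK}{2\eta}+\frac{\eta T}2=\sqrt{BKT}\le\sqrt{6sTKH}.$$

Otherwise, (3) can fail only because $D$ is too large. In that case run Algorithm 1 at the lower level $D'=\lfloor B/(6m^{1/s})\rfloor\ge s$. Then $B/D'\le12m^{1/s}$, so the corresponding value of $H$ is at most $12\max\{m^{1/s},J\}\le12H$. The regret is at most $43\sqrt{12\,sTKH}\le150\sqrt{sTKH}$. □

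*Proof (of Lemma 7).* For a set $\omega$ of cells, let $\sigma^\omega$ be the product of their signs. Given the indices, these products are orthonormal under $\mathbb P_0$. Under $\mathbb P_1$, the conditional mean of $\sigma^\omega$ vanishes unless two conditions hold.

- Every row that meets $\omega$ contains at least $2s+2$ of its cells. This follows by averaging over the row's codeword.
- Every pair (column, index) occurs an even number of times in $\omega$. This follows by averaging over $\zeta$.

The conditional mean is at most one in absolute value. By Cauchy–Schwarz, the squared advantage is thus at most the expected number of nonempty sets $\omega$ of size at most $D$ that satisfy both conditions.

To count them, fix the $p$ rows that meet $\omega$, and the numbers $w_1,\dots,w_p\ge2s+2$ of cells in those rows. Put $w=\sum_iw_i\le D$. List the cells of each row in some order, which counts every set $\prod_iw_i!$ times.

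The second condition requires a perfect matching of the $w$ list positions in which matched cells share both column and index. There are at most $w^{w/2}$ matchings, and for each there are at most $b^{w/2}$ choices of columns. The cells are distinct, so the required equalities of indices hold with probability $n^{-w/2}$. The squared advantage is therefore at most
$$\sum_{p\ge1}\binom Kp\sum_{w_1,\dots,w_p}\frac{(wb/n)^{w/2}}{\prod_iw_i!}.$$

The assumptions $K\ge n$ and $\xi<1$ imply $Db/n\le1$. Since $w/2\ge(s+1)p$,
$$(wb/n)^{w/2}\le(wb/n)^p(Db/n)^{sp}.$$
Also $\binom Kpw^p\le K^pe^w$, and $\sum_{i\ge0}e^i/i!=e^e<16$. The term with $p$ rows is thus at most $\xi^p$, and the whole sum is at most $\xi/(1-\xi)$. □
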